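# An Elementary Consistency Proof for Learning Linear Non-Gaussian Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tramontano, Monod and Drton showed that the Chow–Liu algorithm, followed by any of three cumulant-based orientation schemes, consistently recovers a high-dimensional linear non-Gaussian polytree with log-concave errors. We give a short, self-contained proof of their finite-sample bounds that covers the three schemes at once and makes the constant explicit. Cutting a single edge replaces the calculus of treks. Expanding a single even moment replaces both the Carbery–Wright inequality and the variance calculation for sample cumulants.

## 1 Introduction

Causal discovery seeks to recover a directed acyclic graph (DAG) from observations of the variables at its vertices. When the structural equations are linear and the errors are independent and non-Gaussian, the distribution determines the graph (Shimizu et al., 2006). For *polytrees*, the DAGs whose skeleton is a tree, recovery is also inexpensive. The skeleton is a maximum weight spanning tree (Chow and Liu, 1968; Rebane and Pearl, 1987), and in linear models absolute correlations can serve as the weights (Lou et al., 2021).

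Tramontano, Monod and Drton (2022), henceforth TMD, orient the edges of this tree by comparing minors of matrices of cumulants. Their main result bounds the probability of returning a wrong graph. It appears as their Theorem 4.7 for one algorithm and Theorem 4.9 for the other two.

Their proof, the only one we know, has an algebraic and a probabilistic part. The algebraic part uses the multi-trek rule, its reduction to simple treks, and the formula of Wright (1960). The probabilistic part treats a sample cumulant as a polynomial in the entire data set and applies the inequality of Carbery and Wright (2001), in the form given by Lin et al. (2016). That step also needs the variance of a sample cumulant of arbitrary order, for which TMD outline a bound. Lemmas of Harris and Drton (2013) and Lou et al. (2021) connect the two parts.

We keep the overall plan of a union bound over estimation errors, but invoke none of these results. Two observations suffice. First, one side of an edge of a polytree influences the other only through the tail of that edge, which yields all the required identities. Second, a sample cumulant is an average of means of independent variables. In an even moment of such a mean, all nonzero terms obey the same bound, so it is enough to count them. Log-concavity is then used only to bound the tails of individual coordinates.

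The tools have a long history. Independence of a cause and its regression residual underlies DirectLiNGAM (Shimizu et al., 2011). The averaging device is from Hoeffding (1963, §5), and even-moment expansions are familiar from proofs of Khintchine's inequality. Sharper bounds for independent sums are given by Latała (1997) and Kuchibhotla and Chakrabortty (2018). Sturma et al. (2022) study U-statistics whose kernels have tails like ours. Our spanning tree and thresholding steps follow the standard arguments, as in Lou et al. (2021).

Section 2 introduces the model and the edge-cutting lemma. Section 3 derives the population margins, and Section 4 gives the concentration bound and the consistency theorem. Section 5 concludes. All proofs are in Appendix A, and Appendix B discusses the constant in the theorem.

## 2 Linear Non-Gaussian Polytree Models

Let $G$ be a polytree on $[p]=\{1,\dots,p\}$, with $p\ge2$. Any two vertices are joined by exactly one path in its skeleton. An interior vertex of a path is a *collider* if both of its edges on the path point into it.

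### 2.1 Structural Equations

The random vector $X$ satisfies
$$X_j=\sum_{i:\,i\to j}\beta_{ij}X_i+\varepsilon_j,\qquad j\in[p].$$
The errors are independent and centered, with positive variances and finite moments of the orders considered. We write $\Sigma_{ij}$ for covariances and $\rho_{ij}$ for correlations. For a random variable, $\|Y\|_d=(\mathbb E|Y|^d)^{1/d}$. For a vector, $\|v\|$ is the Euclidean norm.

### 2.2 Cumulants and $k$-Statistics

The joint cumulant of $Y=(Y_1,\dots,Y_k)$ is
$$\kappa=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\mathbb E\prod_{r\in A}Y_r,$$
where $\pi$ runs over the partitions of $[k]$. Equivalently, cumulants of order $k$ are the $k$th partial derivatives at zero of the log-characteristic function, divided by $(\sqrt{-1})^k$ (McCullagh, 1987, Ch. 2). We write $\kappa_k(Z)$ for the joint cumulant of $k$ copies of $Z$, and $c^{ij,k}_m$ for that of $m$ copies of $X_i$ and $k-m$ copies of $X_j$.

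The factor $(|\pi|-1)!$ counts the numberings of the blocks in which the block containing $1$ comes first (compare Ahlbach et al., 2012). Hence, for independent copies $Y^{(1)},\dots,Y^{(k)}$ of $Y$, we have $\kappa=\mathbb Eh$, where
$$h(Y^{(1)},\dots,Y^{(k)})=\sum_f(-1)^{\ell(f)-1}\prod_{r=1}^kY_r^{(f(r))}.\tag{2.1}$$
Here $f$ runs over the maps $[k]\to[k]$ with $f(1)=1$ whose image is an initial segment $[\ell(f)]$. There are at most $k^{k-1}$ such maps.

Given $n\ge k$ i.i.d. observations, the *$k$-statistic* $\hat\kappa$ is the unique symmetric polynomial in the observations that is unbiased for $\kappa$ under every distribution with finite moments (McCullagh, 1987, Ch. 4). It therefore equals the average of $h$ over all ordered $k$-tuples of distinct observations. For $k=2$ it is the unbiased sample covariance.

### 2.3 Cutting an Edge

The following lemma contains all that we need from the structural equations. Part (ii) is a recursive form of Wright's formula.

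**Lemma 2.1.**

(i) *If $i\to j$ is an edge, then $Z=X_j-\beta_{ij}X_i$ is independent of $X_i$, and*
$$c^{ij,k}_m=\beta_{ij}^{\,k-m}\kappa_k(X_i)+\mathbf 1_{\{m=0\}}\kappa_k(Z).\tag{2.2}$$

(ii) *Let $w$ be an interior vertex of the path from $a$ to $b$. Then $\rho_{ab}=0$ if $w$ is a collider, and $\rho_{ab}=\rho_{aw}\rho_{wb}$ otherwise.*

## 3 Learning Polytrees from Moments

### 3.1 The Skeleton

Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $|\rho_{ij}|$ over the edges of $G$. As in TMD, assume $0<\rho_{\min}\le\rho_{\max}<1$, and put
$$\gamma=\rho_{\min}(1-\rho_{\max})/2,\qquad \tilde\gamma=\min\{\gamma,\ \rho_{\min}^2/3\}.$$

**Proposition 3.1.** *If $a$ and $b$ are not adjacent and $\{i,j\}$ is an edge on the path between them, then $|\rho_{ab}|\le|\rho_{ij}|-2\gamma$.*

### 3.2 The Orientations

Fix $K\ge3$ and let $B=K(K-1)/2-1$. The minors that TMD use to assess the orientation $i\to j$ form the vector
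$$v_{i\to j}=\Big(\Sigma_{ii}\,c^{ij,k}_{m-1}-\Sigma_{ij}\,c^{ij,k}_m\Big)_{3\le k\le K,\ 2\le m\le k}\in\mathbb R^B.$$

**Proposition 3.2.** *Every edge $i\to j$ of $G$ has $v_{i\to j}=0$. On a skeleton path $i-j-l$, we have $\rho_{il}=0$ if $j$ is a collider, and $|\rho_{il}|\ge\rho_{\min}^2$ otherwise.*

Substituting (2.2) also gives the minors for the wrong orientation. If $i\to j$ is an edge, the $(k,m)$ entry of $v_{j\to i}$ is
$$\beta_{ij}^{\,m-1}\operatorname{var}(Z)\,\kappa_k(X_i)-\mathbf 1_{\{m=k\}}\,\beta_{ij}\Sigma_{ii}\,\kappa_k(Z).$$
Thus $v_{j\to i}\ne0$ exactly when $X_i$ or $Z$ has a nonzero cumulant of some order $3\le k\le K$. This recovers the generic identifiability in TMD's Theorem 3.5, although we do not use it below.

## 4 Learning Polytrees from Data

Suppose we observe $n\ge K$ i.i.d. copies of $X$. Replacing cumulants by $k$-statistics defines $\hat\Sigma$, $\hat c$, $\hat\rho$ and $\hat v$. The *Chow–Liu tree* is a maximum weight spanning tree for the weights $|\hat\rho_{ij}|$. Two tests are available for orienting it.

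- The *pair test* orients $\{i,j\}$ as $i\to j$ if $\|\hat v_{i\to j}\|<\|\hat v_{j\to i}\|$, and as $j\to i$ otherwise.
- The *triplet test*, with threshold $\rho_\theta$, declares $j$ a collider on $i-j-l$ if and only if $|\hat\rho_{il}|<\rho_\theta$.

TMD (§3.2) describe three schemes. *PairwiseOrientation* applies the pair test to every edge. *PTO* tests all triplets first and uses pair tests for the edges left undecided. *TPO* starts from a pair test and proceeds by triplet tests, restarting when necessary.

Each scheme orients every edge by a pair test, as part of a declared collider, or by deducing $j\to l$ from $i\to j$ and a declared non-collider $i-j-l$. By induction on its steps, it returns $G$ whenever the tree and the tests it consults are correct. We use nothing else about the schemes.

Our assumptions are those of TMD.

- **(A1)** The errors, and hence $X$, are log-concave.
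- **(A2)** The moments of $X$ up to order $2K$ are at most $M_K$ in absolute value, and those up to order $4$ are at most $M_2$.
- **(A3)** For some $\delta>0$, every edge $i\to j$ of $G$ has $\|v_{j\to i}\|>\delta$.

We also keep their constants
$$\lambda=\min\{1,\min_i\Sigma_{ii}\},\qquad \delta'=\min\Big\{\frac{\delta}{4M_K\sqrt B},\ \frac{\sqrt\delta}{(4B)^{1/4}}\Big\}.$$

From (A1) we need only the standard fact that the functions $t\mapsto\mathbb P(\pm X_i>t)$ are log-concave (Prékopa, 1973). It gives the following one-dimensional case of a lemma of Borell (1974).

**Lemma 4.1.** *For all $i$ and all integers $d\ge1$, we have $\|X_i\|_d\le6d\sqrt{\Sigma_{ii}}$.*

The next result is the core of the argument. Its first assertion is a crude version of known bounds on cumulants by moments; see Zhang (2025).

**Proposition 4.2.** *Let $2\le k\le n$. Suppose that $Y=(Y_1,\dots,Y_k)$ satisfies $\|Y_r\|_d\le\sigma d$ for some $\sigma>0$, all $r$ and all integers $d\ge1$. Put $T=(k^2\sigma)^k$. Then $|\kappa|\le T$, and for every $\eta>0$,*
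$$\mathbb P\big(|\hat\kappa-\kappa|\ge\eta T\big)\le\exp\Big\{2-\tfrac13(\eta\sqrt n)^{1/k}\Big\}.$$

### 4.1 Consistency for the Skeleton

**Lemma 4.3.** *Let $0<g\le\gamma$, and suppose that*
$$|\hat\Sigma_{ab}-\Sigma_{ab}|<\tfrac g2\sqrt{\Sigma_{aa}\Sigma_{bb}}\qquad\text{for all }a\le b.\tag{4.1}$$
*Then the Chow–Liu tree is the skeleton of $G$. If also $g<\rho_\theta<\rho_{\min}^2-g$, then all triplet tests on it are correct.*

### 4.2 Consistency for the Orientations

Put
$$s=\max_i\sqrt{\Sigma_{ii}},\qquad T_k=(6k^2s)^k,\qquad \eta_0=\delta'/(72K^2)^K.$$

**Lemma 4.4.** *The pair test is correct on a skeleton edge $\{i,j\}$ provided that*
$$|\hat c^{ij,k}_m-c^{ij,k}_m|\le\eta_0T_k\qquad\text{for all }2\le k\le K,\ 0\le m\le k.\tag{4.2}$$

For the chosen scheme, let $Q$ be any nonrandom set of skeleton edges with the following property: given the true skeleton and correct test results, the scheme applies the pair test only to edges in $Q$. The set of all $p-1$ edges always qualifies.

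**Theorem 4.5.** *Assume (A1)–(A3), and let $L\ge864\max\{1,M_K^{-1/2}\}$. Let $\hat G$ be the result of applying one of the three schemes to the Chow–Liu tree. For PairwiseOrientation, set $g=\gamma$. For PTO and TPO, set $g=\tilde\gamma$ and assume $\tilde\gamma<\rho_\theta<\rho_{\min}^2-\tilde\gamma$. If*
$$n>\max\left\{\frac{e^2(2+\lambda)^2(4L^2\sqrt{M_2})^4}{\lambda^2g^2},\ \frac{e^2(LK^2\sqrt{M_K})^{2K}}{\delta'^2}\right\},\tag{4.3}$$
*then, with $\alpha^*=\frac78|Q|<p-1$,*
$$\mathbb P(\hat G=G)>1-4B\alpha^*e^{-x}-\frac{3p(p-1)}2e^{-y},\tag{4.4}$$
*where*
$$x=\frac{2(\delta'\sqrt n)^{1/K}}{LK^2\sqrt{M_K}},\qquad y=\frac1{2L\sqrt{M_2}}\left(\frac{\lambda g\sqrt n}{2+\lambda}\right)^{1/2}.$$

For PTO and TPO, this is Theorem 4.9 of TMD. For PairwiseOrientation, increasing $\alpha^*$ to $p-1$ gives their Theorem 4.7. With the other parameters fixed, all three algorithms are consistent when $\log p=o(n^{1/(2K)})$.

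TMD assert only that a suitable $L$ exists. If $M_K\ge1$, which is automatic when the moment of order zero is counted in (A2), then $L=864$ works for every $K$, $p$ and distribution. Appendix B shows that no absolute constant works if $M_K$ may be arbitrarily small.

## 5 Conclusion

The consistency of all three algorithms follows from one independence statement and one moment expansion. Since log-concavity enters only through Lemma 4.1, the same proof covers every model whose coordinates satisfy $\|X_i\|_d\le Cd\sqrt{\Sigma_{ii}}$, with $L$ then depending on $C$ as well. This allows, for example, discrete or multimodal errors. The argument leaves the following question open.

*What is the optimal sample size for orientation?* Proposition 4.2 gives every term of the expansion the same bound, which suffices for TMD's rate but ignores the Gaussian behavior of moderate deviations. The inequalities of Latała (1997) capture that behavior. It would be interesting to know whether they lead to a sample size that is optimal in $p$ and $\delta$.

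## A Lemmas and Proofs

### A.1 Section 2

*Proof of Lemma 2.1.* Deleting an edge $i\to j$ splits the vertices into components $V_i\ni i$ and $V_j\ni j$. No edge of $G$ enters $V_i$ from outside, so the variables in $V_i$ are functions of the errors in $V_i$. The only edge entering $V_j$ is $i\to j$. Solving the equations for $V_j$ in topological order therefore gives
$$X_b=\theta_bX_i+Z_b,\qquad b\in V_j,$$
where $Z_b$ is a linear combination of the errors in $V_j$, and so is independent of $(X_a)_{a\in V_i}$. Here $\theta_j=\beta_{ij}$, and $\theta_b=0$ unless $b$ is $j$ or a descendant of $j$.

(i) Taking $b=j$ gives the independence. Near the origin, the log-characteristic functions thus satisfy
$$\psi_{(X_i,X_j)}(t,u)=\psi_{X_i}(t+\beta_{ij}u)+\psi_Z(u).$$
Applying $\partial_t^m\partial_u^{k-m}$ at zero yields (2.2).

(ii) For $a\in V_i$ and $b\in V_j$, we have $\Sigma_{ab}=\theta_b\Sigma_{ai}$. The case $a=i$ gives $\theta_b=\Sigma_{ib}/\Sigma_{ii}$, so $\rho_{ab}=\rho_{ai}\rho_{ib}$.

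If $w$ is not a collider, some edge of the path points out of $w$, by symmetry toward $b$. Cutting this edge gives the claim with $i=w$. If $w$ is a collider, cut the path edge that enters $w$ from the side of $a$. The unique path from $w$ to $b$ starts against an arrow, so $\theta_b=0$ and $\rho_{ab}=0$. ∎

### A.2 Section 3

*Proof of Proposition 3.1.* By Lemma 2.1(ii) and induction, $|\rho_{ab}|$ is at most the product of the absolute edge correlations along the path. The path has at least two edges, so $|\rho_{ab}|\le\rho_{\max}|\rho_{ij}|\le|\rho_{ij}|-2\gamma$. ∎

*Proof of Proposition 3.2.* By (2.2), $\Sigma_{ij}=\beta_{ij}\Sigma_{ii}$ and $c^{ij,k}_{m-1}=\beta_{ij}c^{ij,k}_m$ for $m\ge2$. Hence $v_{i\to j}=0$. The second claim is Lemma 2.1(ii) for a path with two edges. ∎

### A.3 Section 4

*Proof of Lemma 4.1.* Rescale so that $\Sigma_{ii}=1$, and let $S(t)=\mathbb P(X_i>t)$. Chebyshev's inequality gives $S(-2)\ge3/4$ and $S(2)\le1/4$. Thus the concave function $\log S$ falls by more than $1$ across $[-2,2]$, and consequently $S(2+4u)\le e^{-u}/4$ for $u\ge0$. The same holds for $-X_i$.

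It follows that $|X_i|$ is stochastically dominated by $2+4\xi$, where $\xi$ is standard exponential. Therefore $\|X_i\|_d\le2+4(d!)^{1/d}\le6d$. ∎

*Proof of Proposition 4.2.* By Hölder's inequality, each product in (2.1) has $L^d$ norm at most $(\sigma kd)^k$. Hence
$$\|h\|_d\le k^{k-1}(\sigma kd)^k=Td^k/k.$$
In particular, $|\kappa|\le T$ and $\|h-\kappa\|_d\le Ad^k$, where $A=2T/k$.

Split the first $Nk$ observations into $N=\lfloor n/k\rfloor\ge n/(2k)$ consecutive blocks of length $k$. Let $W_t$ be the value of $h-\kappa$ on block $t$. The $W_t$ are independent and centered. Averaging their mean over all permutations of the $n$ observations produces $\hat\kappa-\kappa$, and every permuted mean has the same distribution. By Minkowski's inequality,
$$\|\hat\kappa-\kappa\|_q\le N^{-1}\|W_1+\dots+W_N\|_q.\tag{A.1}$$

Let $q\ge2$ be even, and expand
$$\mathbb E(W_1+\dots+W_N)^q=\sum_{d_1+\dots+d_N=q}\binom q{d_1,\dots,d_N}\prod_t\mathbb EW_t^{d_t}.$$
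Since $d_t^k\le q^k(d_t/q)$, the absolute value of each term is at most
$$(Aq^k)^q\binom q{d_1,\dots,d_N}\prod_t\Big(\frac{d_t}q\Big)^{d_t}\le(Aq^k)^q,$$
with $0^0=1$. The last inequality holds because the factor after $(Aq^k)^q$ is one term in the multinomial expansion of $(\sum_td_t/q)^q=1$.

A term vanishes if some $d_t=1$. Encode each remaining term as the nondecreasing word of length $q$ in which the letter $t$ occurs $d_t$ times. Every letter of this word equals one of its neighbors. There are at most $N^{q/2}$ ways to fill the even positions, and then at most two choices for each odd position. So at most $(2N)^{q/2}$ terms remain, and (A.1) gives
$$\|\hat\kappa-\kappa\|_q\le\sqrt{2/N}\,Aq^k\le\frac{4Tq^k}{\sqrt{kn}}\le\frac{3Tq^k}{\sqrt n}.$$

Finally, put $u=\frac13(\eta\sqrt n)^{1/k}$. The claim is trivial if $u<2$. Otherwise, take the largest even $q\le u$. Markov's inequality yields
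$$\mathbb P\big(|\hat\kappa-\kappa|\ge\eta T\big)\le\left(\frac{3q^k}{(3u)^k}\right)^q\le3^{-q}\le e^{2-u}.\qquad∎$$

*Proof of Lemma 4.3.* Rescale so that all $\Sigma_{aa}=1$. Then $D=(\hat\Sigma_{aa}\hat\Sigma_{bb})^{1/2}$ satisfies $|D-1|<g/2$. Since $\hat\Sigma_{ab}=D\hat\rho_{ab}$ and $|\hat\rho_{ab}|\le1$,
$$|\hat\rho_{ab}-\rho_{ab}|\le|1-D|+|\hat\Sigma_{ab}-\Sigma_{ab}|<g.$$
Together with Proposition 3.2, this proves the claim about triplet tests.

Suppose the Chow–Liu tree contains a pair $\{a,b\}$ that is not in the skeleton. Deleting it leaves two components, and some edge $\{i,j\}$ on the skeleton path from $a$ to $b$ joins them. By Proposition 3.1,
$$|\hat\rho_{ij}|>|\rho_{ij}|-\gamma\ge|\rho_{ab}|+\gamma>|\hat\rho_{ab}|.$$
Exchanging the two edges would increase the weight, a contradiction. The tree is therefore contained in the skeleton, and both have $p-1$ edges. ∎

*Proof of Lemma 4.4.* By Lemma 4.1 and Proposition 4.2, cumulants of order $k$ are at most $T_k$ in absolute value. For $3\le k\le K$, (A2) and Jensen's inequality give $s^{k+2}\le\max\{s^2,s^{2K}\}\le M_K$. Hence
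$$T_2T_k\le H:=576\,(6K^2)^KM_K.$$
The definitions of $\eta_0$ and $\delta'$ give
$$12\,\eta_0H\sqrt B\le12^{3-K}\delta\le\delta.\tag{A.2}$$

Let $i\to j$ be the true orientation. Every entry of $v_{i\to j}$ and $v_{j\to i}$ is a difference of two products, each of a covariance and a cumulant of order between $3$ and $K$. Thus $\delta<\|v_{j\to i}\|\le2H\sqrt B$, and (A.2) implies $\eta_0<1$.

Under (4.2), each product is estimated with error at most $(2\eta_0+\eta_0^2)H\le3\eta_0H$. Each of the two vectors is therefore estimated with error at most $6\eta_0H\sqrt B\le\delta/2$. By Proposition 3.2 and (A3),
$$\|\hat v_{i\to j}\|\le\delta/2<\|\hat v_{j\to i}\|.\qquad∎$$

*Proof of Theorem 4.5.* Suppose that (4.1) holds and that (4.2) holds on every edge in $Q$. By Lemmas 4.3 and 4.4, the scheme receives the true skeleton and agrees step by step with its run on correct test results. Hence $\hat G=G$. It remains to bound the probability that one of these inequalities fails. Condition (4.3) gives $x>2$ and $y>2$.

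For (4.1), apply Proposition 4.2 to the standardized variables, with $k=2$, $\sigma=6$, $T=576$ and $\eta=g/1152$. Since $\lambda\le M_2$, we have $(g\sqrt n)^{1/2}\ge2Ly$, and so $\frac13(\eta\sqrt n)^{1/2}\ge2y$. Each inequality in (4.1) thus fails with probability at most $e^{2-2y}<e^{-y}$. There are $p(p+1)/2\le3p(p-1)/2$ of them.

For (4.2), apply Proposition 4.2 with $\sigma=6s$ and $\eta=\eta_0$. We have
$$(\eta_0\sqrt n)^{1/K}=\frac{L\sqrt{M_K}}{144}\,x\ge6x>1,$$
so $\frac13(\eta_0\sqrt n)^{1/k}\ge2x$ for every $k\le K$. Each inequality in (4.2) thus fails with probability at most $e^{2-2x}<e^{-x}$. As $B=\sum_{k=3}^K(k-1)\ge2$, their number per edge is
$$3+\sum_{k=3}^K(k+1)\le3+2B\le\tfrac72B.$$
Over all edges in $Q$, there are at most $4B\alpha^*$ of them. The union bound gives (4.4). ∎

## B Dependence of the Constant on the Moment Bound

This appendix is not part of the proof of Theorem 4.5. It shows that for $K\ge4$, no fixed $L>0$ makes the theorem true for arbitrarily small $M_K$.

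Take $p=2$, $X_1=t\xi_1$ and $X_2=t(\xi_1+\xi_2)/\sqrt2$, where $\xi_1,\xi_2$ are independent standardized gamma variables with shape $r\ge1$. For fixed $r$ and small $t>0$, we may take $M_2=M_K=\lambda=t^2$. By the formula following Proposition 3.2, we may also take $\delta$ proportional to $t^5$, which makes $\delta'$ proportional to $t^3$.

As $t\to0$, the exponent $x$ grows like $t^{3/K-1}$, and the second threshold in (4.3) tends to zero. The first threshold and $y$ have finite limits that do not depend on $r$, and the limit of $y$ is a positive multiple of $n^{1/4}$. We can therefore fix $n$ so that, for each $r$ and all sufficiently small $t$, (4.3) holds and the right side of (4.4) exceeds $3/4$. The same applies to $(X_2,X_1)$, whose graph has the opposite edge.

The theorem would then force the laws of the two $n$-samples to be more than $1/2$ apart in total variation. This distance does not depend on $t$. It tends to zero as $r\to\infty$, because both laws converge in total variation to the same Gaussian law. This is a contradiction.

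## References

Ahlbach, C., Usatine, J., and Pippenger, N. (2012). A combinatorial interpretation of the joint cumulant. arXiv:1211.0652.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14.

Harris, N. and Drton, M. (2013). PC algorithm for nonparanormal graphical models. *Journal of Machine Learning Research* 14.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Kuchibhotla, A. K. and Chakrabortty, A. (2018). Moving beyond sub-Gaussianity in high dimensional statistics: Applications in covariance estimation and linear regression. arXiv:1804.02605.

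Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Annals of Probability* 25.

Lin, L., Drton, M., and Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics* 10.

Lou, X., Hu, Y., and Li, X. (2021). Learning linear polytree structural equation models. arXiv:2107.10955. Published in *Transactions on Machine Learning Research*, 2025.

McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34.

Rebane, G. and Pearl, J. (1987). The recovery of causal poly-trees from statistical data. *Third Workshop on Uncertainty in Artificial Intelligence*.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7.

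Shimizu, S., Inazumi, T., Sogawa, Y., Hyvärinen, A., Kawahara, Y., Washio, T., Hoyer, P. O., and Bollen, K. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *Journal of Machine Learning Research* 12.

Sturma, N., Drton, M., and Leung, D. (2022). Testing many constraints in possibly irregular models using incomplete U-statistics. arXiv:2208.11756.

Tramontano, D., Monod, A., and Drton, M. (2022). Learning linear non-Gaussian polytree models. *Uncertainty in Artificial Intelligence*, PMLR 180:1960–1969. arXiv:2208.06701.

Wright, S. (1960). Path coefficients and path regressions: Alternative or complementary concepts? *Biometrics* 16.

Zhang, J. (2025). Explicit universal bounds for cumulants via moments. arXiv:2510.05739.
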